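# No-gap Optimality Conditions beyond the Second Order for Optimal Control Problems with a Single State Constraint and Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study extremals for which the second-order test is inconclusive, in smooth problems with a scalar control and a regular scalar state constraint of any order $q$. We assume a continuous control, the strengthened Legendre–Clebsch condition, finitely many nontangential junctions (no touch point if $q=1$) and uniform strict complementarity on boundary arcs. We give a necessary condition for a weak local minimum and a sufficient condition for growth of any prescribed order, which differ only by a strict inequality. They involve a smooth function of finitely many variables and, if $q\ge3$, a nonsmooth term created by the entry and exit points. They characterize growth of every order if $q\le2$, growth of order $2+1/q$ if $q\ge3$, and quartic growth if all touch points are essential. In the last case, growth of any order less than four implies quadratic growth.

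**Key-words:** Optimal control, state constraint, degenerate second variation, higher-order optimality conditions, growth condition, junction conditions.

## 1 Introduction

For problems with a scalar control and a scalar state constraint of order $q$, Bonnans and Hermant [5] established second-order optimality conditions without gap. They use a quadratic form $\Omega$, the Hessian of the Lagrangian corrected by a curvature term at touch points. This form is nonnegative on the critical cone at a local solution, and it is positive on nonzero critical directions iff the cost grows quadratically. Later work treats several constraints and controls [7], integral equations [3], strong solutions [4] and abstract curvature functionals [10]. These results do not decide local optimality when $\Omega$ is nonnegative but has a nonzero null direction, as happens at a first conjugate point.

Without state constraints, this degenerate case is handled by a Lyapunov–Schmidt reduction to a smooth function of finitely many variables [11], which leads to conditions of order three and four; see e.g. [8] for the third-order one. With a state constraint, the natural tool is the shooting formulation [9, 13, 6]. However, that formulation is ill-posed when $q\ge3$ and there is a boundary arc [6]. The junction conditions of Jacobson et al. [12] then outnumber the free parameters, and perturbed solutions may have infinitely many touch points, as in the example of Robbins [14].

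Our main result is a no-gap theory for the degenerate case. We attach finitely many coordinates $\xi$ to each control. We show that, locally, the least increase of the cost for given $\xi$ is $\Phi(\xi)+\Gamma(\xi)$, up to an error that is negligible at the scale of the junctions. The function $\Phi$ is smooth. The junction term $\Gamma$ is built from a convex variational problem on the real line that depends only on $q$. This has three consequences.

1. For every $\kappa\ge2$ we obtain a necessary condition for local optimality whose strict form implies growth of order $\kappa$ (Theorem 6.1). The case $\kappa=2$ is the characterization in [5]. If $q\le2$, or if there is no boundary arc, local optimality itself and growth of every order are characterized.
2. If $q\ge3$, entry and exit points contribute a term of order $2+1/q$, which dominates the third variation. It is explicit up to two universal constants, and it characterizes growth of order $2+1/q$ (Theorem 6.2).
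3. If all touch points are essential, the sufficient condition of [5] is necessary for growth of *any* order $\kappa<4$, and this bound is sharp. Quartic growth is characterized as well. For $q\ge3$ a new necessary condition appears: null directions must vanish to high order at entry and exit points (Theorem 6.3).

We also exhibit a smooth problem whose exact order of growth is $14/3$.

Compared with [5], we ask in addition that the data be $C^\infty$, that the multiplier have a positive density on the closed boundary arcs, and that nonessential touch points be nontangential (and absent if $q=1$). The positivity of the density is not needed for the necessary conditions. The use of the constraint as the unknown follows [5, Lemma 2.3]. Our shooting system is a variant of the one in [6], and for $q\le2$ the reduction is close to that analysis. The rescaling argument follows the pattern of expansions by Γ-convergence [1]. To our knowledge, the junction term and the conditions derived from it are new.

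Section 2 contains the assumptions and the junction analysis, and section 3 constructs $\Phi$ and $\Gamma$. Sections 4 and 5 prove the estimates behind the necessary and the sufficient conditions. Section 6 gives the no-gap conditions and the examples. The problem on the real line is studied in the appendix.

## 2 Framework

We consider the problem
$$(\mathcal P)\qquad \min_{u\in L^\infty(0,T)}\ J(u):=\int_0^T\ell(u,y_u)\,dt+\phi(y_u(T))\quad;\quad g(y_u(t))\le0\ \text{ on }[0,T],$$
where $u$ and $g$ are scalar and $y_u(t)\in\mathbb R^n$ solves $\dot y=f(u,y)$, $y(0)=y_0$.

Fix a feasible control $\bar u$ with state $\bar y$. It is a *local solution* if it minimizes $J$ over the feasible controls in an $L^\infty$ neighborhood. It has *growth of order* $\kappa\ge2$ if, for some $c>0$ and all feasible $u$ in such a neighborhood,
$$J(u)\ge J(\bar u)+c\|u-\bar u\|_2^\kappa. \tag{1}$$

Set $H=\ell+pf$ and $L(u,\eta)=J(u)+\int g(y_u)\,d\eta$. We assume that $D_uL(\bar u,\eta)=0$ for a nonnegative measure $\eta$ supported on the contact set $I=\{t: g(\bar y(t))=0\}$. The costate solves $-dp=H_y\,dt+g_y\,d\eta$, $p(T)=\phi_y(\bar y(T))$. Put $g^{(0)}=g$ and $g^{(j)}=g_y^{(j-1)}f$. We make the following assumptions.

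**(A0)** The mappings $\ell,\phi,f,g$ are $C^\infty$.

**(A1)** Neither $0$ nor $T$ belongs to $I$.

**(A2)** The control $\bar u$ is continuous, and $H_{uu}(\bar u,\bar y,p)\ge c>0$ a.e.

**(A3)** The constraint is of order $q$: $g^{(j)}$ does not depend on $u$ for $j<q$, and $|g_u^{(q)}(\hat u,\bar y(t))|\ge c>0$ for all $\hat u$ and $t$.

**(A4)** The set $I$ has finitely many connected components.

The components of positive length are the *boundary arcs*. Their union is $B$, and $\mathcal T_b$ is the set of their entry and exit points. The other components form the set $\mathcal T_{to}$ of *touch points*. We write $\nu_\tau=\eta(\{\tau\})$. A touch point is *essential* if $\nu_\tau>0$, and $\mathcal T_{ne}$ is the set of nonessential ones. The letters $c,C$ denote positive constants.

### 2.1 The Constraint as Unknown

Set $x=-g(y_u)$ and $a=x^{(q)}=-g^{(q)}(u,y_u)$. By (A3), near the reference trajectory the last relation is solved by a smooth function $u=U(a,y)$. Let $\tilde f,\tilde\ell$ be obtained by substituting $U$ in $f,\ell$, and put $\tilde H(a,y,\pi)=\tilde\ell+\pi\tilde f$.

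The equation $\dot y=\tilde f(a,y)$ recovers $y$, and hence $u$, from $a$. Thus $u\mapsto a$ is a smooth diffeomorphism between $L^\infty$ neighborhoods of $\bar u$ and $\bar a$. By Gronwall's lemma it is also bi-Lipschitz for the $L^2$ norm. Writing $F(x)=J(u)$, we must minimize $F$ subject to $x\ge0$. The variations of $x$ lie in
$$\mathcal H=\{h\in H^q(0,T):\ h^{(j)}(0)=0,\ j<q\},\qquad \|h\|:=\|h^{(q)}\|_2 .$$
Closeness of $x$ to $\bar x$ always refers to the norm $\|h\|_{q,\infty}:=\|h^{(q)}\|_\infty$.

Let $\pi$ solve $-\dot\pi=\tilde H_y$, $\pi(T)=\phi_y(y(T))$. The usual formulas for unconstrained problems give
$$DF(x)h=\int_0^T\Lambda_x\,h^{(q)}dt,\qquad \Lambda_x:=\tilde H_a(a,y,\pi), \tag{2}$$
and $D^2F(x)(h,h)=\int D^2_{(a,y)^2}\tilde H\,(h^{(q)},z)^2dt+\phi_{yy}(z(T),z(T))$, where $z$ is the linearized state. The coefficients of this form depend continuously on $x$ in the uniform norm. Hence, with $Q=D^2F(\bar x)$,
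$$F(x+k)=F(x)+DF(x)k+\tfrac12Q(k)+o(\|k\|^2)\quad\text{as }x\to\bar x,\ \|k\|_{q,\infty}\to0. \tag{3}$$
Moreover $Q(h)-\int\alpha\,(h^{(q)})^2$ is weakly sequentially continuous on $\mathcal H$, where $\alpha:=\tilde H_{aa}(\bar a,\bar y,\bar\pi)$ is a continuous function of time.

Since $L(u,\eta)=F(x)-\int x\,d\eta$, stationarity means that $DF(\bar x)h=\int h\,d\eta$, that is,
$$\Lambda_{\bar x}(t)=\int_{(t,T]}\frac{(s-t)^{q-1}}{(q-1)!}\,d\eta(s). \tag{4}$$
It also gives $Q(h)=D^2_{uu}L(\bar u,\eta)(v,v)$ when $h=-g_y(\bar y)z_v$, where $z_v$ is the state linearized in the direction $v$. We have $h^{(q)}=-g_u^{(q)}v-g_y^{(q)}z_v$, and $D^2_{uu}L(v,v)-\int H_{uu}v^2$ is weakly continuous [5, proof of Lemma 4.3]. Comparing the two forms yields $\alpha=H_{uu}/(g_u^{(q)})^2>0$.

### 2.2 Junction Condition Analysis

Let $\Lambda$ be piecewise smooth and zero near $T$, and let $[\,\cdot\,]$ denote a jump. For $k\in\mathcal H$, integration by parts gives
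$$\int_0^T\Lambda k^{(q)}=(-1)^q\int_0^T\Lambda^{(q)}k+\sum_s\sum_{i=0}^{q-1}(-1)^{i+1}[\Lambda^{(i)}](s)\,k^{(q-1-i)}(s), \tag{5}$$
where $s$ runs over the break points.

Suppose that $x$ vanishes on one side of a time $s$ and is smooth up to $s$ on the other side. We use the local variable $r=\pm(t-s)$ that is positive on the latter side, and we set
$$b_i=\partial_r^{q+i}x(0^+),\qquad \beta_i=(\pm1)^{q-1-i}[\Lambda_x^{(i)}](s).$$
The contribution of $s$ to (5), for $\Lambda=\Lambda_x$, is then $\sum_{i<q}(-1)^{i+1}\beta_i\,\partial_r^{q-1-i}k(0)$.

For $i\ge1$, differentiating $\tilde H_a$ along the state and costate equations shows that $\Lambda_x^{(i)}-\tilde H_{aa}a^{(i)}$ is a smooth function of $(a,\dots,a^{(i-1)},y,\pi)$. This function is the same on both sides of $s$. Since $y,\pi$ are continuous and $a\equiv0$ on one side, we get, uniformly for bounded $b_0,\dots,b_q$,
$$\beta_i=\tilde H_{aa}(0,y(s),\pi(s))\,b_i+O\Big(b_0^2+\sum_{l<i}|b_l|\Big),\qquad 0\le i\le q. \tag{6}$$

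Set $\mu=q-1$ if $q$ is odd and $\mu=q-2$ if $q$ is even. The next lemma is the classical junction theorem [12, 13] in our notation.

**Lemma 2.1.** *The function $\bar x$ is smooth on the closure of each arc, and $\eta$ has a smooth density $\eta_0$ in the interior of $B$. At each $\tau\in\mathcal T_b$ we have $b_0=\dots=b_\mu=0$. If $q$ is odd, then $\nu_\tau=0$ and $\eta_0(\tau)=\alpha(\tau)b_{\mu+1}$. If $q$ is even, then $\nu_\tau=\alpha(\tau)b_{\mu+1}$.*

*Proof.* Off $I$, (4) is a polynomial, and $\tilde H_{aa}>0$ makes $\bar a$ a smooth function of $(t,\bar y,\bar\pi)$. On $B$ we have $\bar a=0$. So $(\bar y,\bar\pi)$ solves a smooth differential equation on each arc, and $\eta_0=(-1)^q\Lambda_{\bar x}^{(q)}$.

At $\tau$, we have $b_0=0$ by continuity, and $\beta_i=0$ for $i\le q-2$ by (4). Hence (6) gives $b_i=0$ for $i\le q-2$, and $\nu_\tau=(-1)^q\alpha(\tau)b_{q-1}$. Both $\nu_\tau$ and $b_{q-1}$ are nonnegative, so both vanish if $q$ is odd. In that case $\eta_0(\tau)=\beta_q=\alpha(\tau)b_q$. □

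We can now state the last two assumptions. From here on, (A0)–(A6) are in force.

**(A5)** (Nontangentiality) At each entry or exit point, $b_{\mu+1}>0$. At each touch point, $\ddot{\bar x}(\tau)>0$. If $q=1$, there is no touch point.

**(A6)** (Uniform strict complementarity) $\eta_0\ge c>0$ on $B$.

For $\tau\in\mathcal T_b$ we write $\alpha_\tau=\alpha(\tau)$ and $\gamma_\tau=\eta_0(\tau)/\alpha_\tau$.

### 2.3 Second-order Analysis

In the variable $h$, the critical cone and the quadratic form of [5] are
$$\mathcal C=\{h\in\mathcal H:\ h=0\text{ on }I\setminus\mathcal T_{ne},\ h\ge0\text{ on }\mathcal T_{ne}\},\qquad \Omega(h)=Q(h)+\sum_{\tau\in\mathcal T_{to}}\nu_\tau\frac{\dot h(\tau)^2}{\ddot{\bar x}(\tau)}.$$
The second-order sufficient condition of [5] reads
$$\Omega(h)>0\quad\text{for all }h\in\mathcal C\setminus\{0\}. \tag{7}$$
When $\Omega\ge0$ on $\mathcal C$, the elements of $\mathcal N=\{h\in\mathcal C:\Omega(h)=0\}$ are the *null directions*.

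Like $Q$, the form $\Omega$ differs from $\int\alpha(h^{(q)})^2$ by a weakly continuous form. It is therefore weakly lower semicontinuous, and
$$h_n\rightharpoonup0,\ \ \|h_n\|=1\quad\Longrightarrow\quad\liminf\Omega(h_n)>0. \tag{8}$$

## 3 Reduction Approach

### 3.1 The Reduced Cost

Choose distinct times $t_1,\dots,t_m\in(0,T)\setminus I$ such that
$$\Omega>0\ \text{ on }\mathcal C_0\setminus\{0\},\qquad \mathcal C_0:=\{h\in\mathcal H:\ h=0\text{ on }I\cup\{t_1,\dots,t_m\}\}. \tag{9}$$
This is always possible. Otherwise, taking the $t_i$ from a dense sequence, we would find unit vectors $h_m\rightharpoonup0$ with $\Omega(h_m)\le0$, contrary to (8).

Fix a small closed interval $V_\tau$ around each touch point. Every $x$ close to $\bar x$ is strictly convex on $V_\tau$. Its *coordinates* $\xi=\xi(x)\in\mathbb R^m\times\mathbb R^{\mathcal T_{ne}}$ are
$$\xi_i=x(t_i)-\bar x(t_i),\qquad \xi_\tau=\min_{V_\tau}x\quad(\tau\in\mathcal T_{ne}).$$
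We have $|\xi(x)|\le C\|x-\bar x\|$. If $x$ is feasible, then $\xi(x)\in\Xi:=\mathbb R^m\times\mathbb R_+^{\mathcal T_{ne}}$. At essential touch points we set $\xi_\tau:=0$.

We now construct a family of functions with the same arc structure as $\bar x$. The interval $[0,T]$ is cut into *pieces* at the fixed times $t_i$ and at unknown times $s_\tau$ close to $\tau\in\mathcal T_b\cup\mathcal T_{to}$. The pieces corresponding to boundary arcs have union $B_\xi$, and the other pieces are called *interior*.

**Proposition 3.1.** *For small $\xi$ there exist $x_\xi$ and $s_\tau(\xi)$, locally unique and equal to $\bar x$ and $\tau$ at $\xi=0$, such that:*

*(a) $x_\xi=0$ on $B_\xi$, $x_\xi(t_i)=\bar x(t_i)+\xi_i$, and $x_\xi(s_\tau)=\xi_\tau$, $\dot x_\xi(s_\tau)=0$ for $\tau\in\mathcal T_{to}$;*

*(b) $\Lambda_{x_\xi}$ is a polynomial of degree less than $q$ on each interior piece and is zero on the last one; its derivatives of order at most $q-2$ do not jump at the $t_i$ or at the touch times;*

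*(c) at each entry or exit time $s_\tau$, the quantity $b_\mu$ vanishes.*

*The times $s_\tau$ are smooth in $\xi$, and on each piece the state, the costate and $x_\xi$ extend to smooth functions of $(t,\xi)$. Moreover*
$$\|x_\xi-\bar x\|_{q,\infty}=O(|\xi|),\qquad\|x_\xi-\bar x-h_\xi\|=o(|\xi|). \tag{10}$$
*Here $h_\xi\in\mathcal H$ is piecewise smooth and linear in $\xi$. It satisfies $h_\xi=0$ on $B$, $h_\xi(t_i)=\xi_i$, $h_\xi(\tau)=\xi_\tau$ on $\mathcal T_{to}$, and $\Omega(h_\xi,k)=0$ for all $k\in\mathcal C_0$.*

*Proof.* 1) (Shooting system). The unknowns are $\pi(0)$, the times $s_\tau$, and one polynomial $P$ of degree less than $q$ for each interior piece. Integrate the state and costate equations forward. On boundary pieces take $a=0$. On interior pieces take the solution $a$ of $\tilde H_a(a,y,\pi)=P(t)$ that is close to $\bar a(t)$. The result on each piece is a smooth function of time and of the unknowns.

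We impose the following equations:

- $\pi(T)=\phi_y(y(T))$ and $P=0$ on the last piece ($n+q$ equations);
- (a) and (b) at each $t_i$ ($q$ equations) and at each touch time ($q+1$ equations);
- $x^{(j)}(s_\tau)=0$ for $j<q$ at each entry time, and (c) at both ends ($q+2$ equations per boundary arc).

The system is square. By (4) and Lemma 2.1, the reference trajectory solves it for $\xi=0$.

2) (Linearization). Consider a solution of the linearized system associated with a variation $\xi$ of the parameter. Since $\bar a$ is continuous, the derivatives of $\bar y$ and $\bar\pi$ do not jump. So the variations of $y$ and $\pi$ are continuous and solve the linearized state and costate equations on $[0,T]$. Let $h\in\mathcal H$ and $\delta\Lambda$ be the variations of $x$ and $\Lambda_x$. Differentiating (2) gives $Q(h,k)=\int\delta\Lambda\,k^{(q)}$.

At an entry point $\bar x^{(j+1)}(\tau)=0$ for $j<q$, so $h^{(j)}(\tau)=0$ for $j<q$. Hence $h=0$ on $B$. Also $h(t_i)=\xi_i$. At touch points,
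$$h(\tau)=\xi_\tau,\qquad\delta s_\tau=-\dot h(\tau)/\ddot{\bar x}(\tau),\qquad[\delta\Lambda^{(q-2)}]=-[\Lambda_{\bar x}^{(q-1)}]\,\delta s_\tau=(-1)^{q-1}\nu_\tau\,\delta s_\tau,$$
and the lower derivatives of $\delta\Lambda$ do not jump. On interior pieces $\delta\Lambda$ is a polynomial of degree less than $q$. For $k\in\mathcal C_0$, (5) therefore gives $Q(h,k)=\sum_{\mathcal T_{to}}\nu_\tau\,\delta s_\tau\,\dot k(\tau)$, that is, $\Omega(h,k)=0$.

3) (Conclusion). If $\xi=0$, then $h\in\mathcal C_0$, so $h=0$ by (9). The variations of $y$, $\pi$, the polynomials and the touch times then vanish. The linearization of (c) becomes $b_{\mu+1}\,\delta s_\tau=0$, so $\delta s_\tau=0$ by (A5). The Jacobian is thus invertible, and the implicit function theorem applies.

Between $\tau$ and $s_\tau$, an interval of length $O(|\xi|)$, both $x_\xi^{(q)}$ and $\bar a$ equal $\bar a(\tau)+O(|\xi|)$. Elsewhere we have smooth dependence on $\xi$. This gives (10). □

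Every $h\in\mathcal C$ can be written $h_\xi+k$ with $\xi\in\Xi$ and $k\in\mathcal C_0$, and then $\Omega(h)=\Omega(h_\xi)+\Omega(k)$. So $\Omega$ is nonnegative (resp. positive) on $\mathcal C\setminus\{0\}$ iff $\Omega(h_\xi)$ is so on $\Xi\setminus\{0\}$. When $\Omega\ge0$ on $\mathcal C$, every null direction is of the form $h_\xi$.

The *reduced cost* is $\Phi(\xi):=F(x_\xi)-F(\bar x)$. Its Taylor coefficients are obtained by differentiating the shooting system, which only requires solving linear problems.

**Lemma 3.2.** *The function $\Phi$ is smooth (analytic if the data are), and $\Phi(\xi)=\frac12\Omega(h_\xi)+O(|\xi|^3)$.*

*Proof.* Regularity follows from the implicit function theorem used above. By (3) and (10), $\Phi(\xi)=\int x_\xi\,d\eta+\frac12Q(h_\xi)+o(|\xi|^2)$.

The set $B\setminus B_\xi$ has length $O(|\xi|)$, and $x_\xi=O(|\xi|^{q+1})$ there. Since $\eta$ has atoms only if $q\ge2$, the contribution of $B$ to the integral is $O(|\xi|^3)$. At an essential touch point,
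$$x_\xi(\tau)=\tfrac12\ddot{\bar x}(\tau)(s_\tau-\tau)^2+o(|\xi|^2)=\frac{\dot h_\xi(\tau)^2}{2\ddot{\bar x}(\tau)}+o(|\xi|^2).$$
This identifies the Taylor polynomial of degree two. □

### 3.2 The Junction Term

For $\tau\in\mathcal T_b$, let $b_{\tau,i}(\xi)$ and $\beta_{\tau,i}(\xi)$ be the quantities of section 2.2 for $x_\xi$ at $s_\tau$. The vector $b_\tau=(b_{\tau,0},\dots,b_{\tau,\mu-1})$ measures the failure of the junction conditions. It is smooth in $\xi$, and by Lemma 2.1,
$$b_{\tau,i}(\xi)=\partial_r^{q+i}h_\xi(0^+)+O(|\xi|^2),\qquad i<\mu, \tag{11}$$
where the derivative of $h_\xi$ is taken at $\tau$. We define the *junction scale*
$$\rho(\xi):=\max_{\tau\in\mathcal T_b,\ i<\mu}|b_{\tau,i}(\xi)|^{1/(q-i)}=O(|\xi|^{1/q}).$$
If $q\le2$ or $B=\emptyset$, we set $\rho=0$.

By (c), for a small fixed $r_0$ and $0\le r\le r_0$,
$$x_\xi=\sum_{i<\mu}b_{\tau,i}(\xi)\frac{r^{q+i}}{(q+i)!}+\big(b_{\tau,\mu+1}(0)+O(|\xi|+r)\big)\frac{r^{q+\mu+1}}{(q+\mu+1)!}. \tag{12}$$
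If $b_\tau\ne0$, the function $x_\xi$ need not be feasible near $s_\tau$, and it need not be optimal there. The required correction is described by the following problem.

Let $q\ge3$ and $b\in\mathbb R^\mu$. For $K\in H^q_{loc}(\mathbb R)$, set
$$E_b(K)=\frac12\int_{\mathbb R}(K^{(q)})^2+\int_{-\infty}^0K+\sum_{i<\mu}(-1)^{i+1}b_iK^{(q-1-i)}(0).$$
We call $K$ *admissible* if $K\ge0$ on $\mathbb R_-$, both integrals are finite, and:

- for $q$ odd, $K+X_b\ge0$ on $\mathbb R_+$, where $X_b(r)=\dfrac{r_+^{2q}}{(2q)!}+\displaystyle\sum_{i<\mu}b_i\dfrac{r_+^{q+i}}{(q+i)!}$;
- for $q$ even, $K(0)=K'(0)=0$.

Let $\Psi(b)$ be the infimum of $E_b$ over admissible functions. Denote by $e_0,\dots,e_{\mu-1}$ the basis of $\mathbb R^\mu$, set $c_q^\pm=\Psi(\pm e_0)$, and write $\lambda\cdot b=(\lambda^{q-i}b_i)_{i<\mu}$ for $\lambda>0$. The next lemma is proved in the appendix.

**Lemma 3.3.** *(i) The function $\Psi$ is finite and continuous, and $\Psi(\lambda\cdot b)=\lambda^{2q+1}\Psi(b)$.*

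*(ii) The infimum is unchanged if we require in addition that $K\in C_c^\infty(\mathbb R)$ and that $K+X_b>0$ on $[0,\infty)$ ($q$ odd) or $K''(0)>0$ ($q$ even).*

*(iii) We have $\Psi(e_i)+\Psi(-e_i)<0$ for all $i<\mu$, and $c_q^+<0$. If $q$ is even, $c_q^-<0$. If $q=3$, $c_3^->0$.*

The *junction term* is
$$\Gamma(\xi):=\sum_{\tau\in\mathcal T_b}\alpha_\tau\gamma_\tau^2\,\Psi\big(b_\tau(\xi)/\gamma_\tau\big),$$
with $\Gamma=0$ if $q\le2$. By Lemma 3.3(i), $|\Gamma|\le C\rho^{2q+1}$.

### 3.3 Expansion of the Cost

Set $\eta_\xi=(-1)^q\Lambda_{x_\xi}^{(q)}$ on $B_\xi$. Let $\nu_\tau(\xi)=(-1)^q[\Lambda_{x_\xi}^{(q-1)}](s_\tau)$ at touch times, and also at entry and exit times if $q$ is even. At entry and exit times with $q$ odd, let $\nu_\tau(\xi)=0$. For small $\xi$ we have $\eta_\xi\ge c>0$, and $\nu_\tau(\xi)\to\nu_\tau$ as $\xi\to0$. By Lemma 2.1 and (A5), $\nu_\tau>0$ on $\mathcal T_b$ when $q$ is even.

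**Lemma 3.4.** *Let $x\to\bar x$ be feasible, and set $\xi=\xi(x)$, $k=x-x_\xi$ and $m_\tau=\min_{V_\tau}x-\xi_\tau$. Then*
$$F(x)-F(x_\xi)=\tfrac12\Omega(k)+\mathcal L+\mathcal D+o(\|k\|^2), \tag{13}$$
*where*
$$\mathcal L=\int_{B_\xi}\eta_\xi k+\sum_{\mathcal T_{to}}\nu_\tau(\xi)m_\tau+\sum_{\mathcal T_b}\nu_\tau(\xi)k(s_\tau),\qquad\mathcal D=\sum_{\mathcal T_b}\sum_{i=0}^{\mu}(-1)^{i+1}\beta_{\tau,i}\,\partial_r^{q-1-i}k(0).$$
*Each term of $\mathcal L$ is nonnegative, and*
$$\beta_{\tau,i}=\alpha_\tau b_{\tau,i}+o(\rho^{q-i}),\qquad i\le\mu. \tag{14}$$

*Proof.* Apply (3) at $x_\xi$, and compute $DF(x_\xi)k$ by (5). The times $t_i$ do not contribute, since $k(t_i)=0$. A touch time contributes $\nu_\tau(\xi)k(s_\tau)$.

We have $x(s_\tau)=\xi_\tau+k(s_\tau)$ and $\dot x(s_\tau)=\dot k(s_\tau)$. Also $\ddot x=\ddot{\bar x}(\tau)+o(1)$ between $s_\tau$ and the minimum point of $x$. Hence
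$$k(s_\tau)=m_\tau+\frac{\dot k(\tau)^2}{2\ddot{\bar x}(\tau)}+o(\|k\|^2), \tag{15}$$
which gives (13).

On $B_\xi$ we have $k=x\ge0$. At essential touch points $m_\tau\ge0$, and at the others $m_\tau=0$. Finally, (14) follows from (6), since $|b_{\tau,l}|\le\rho^{q-l}$ for $l<\mu$ and $b_{\tau,\mu}=0$. In particular, $\mathcal D=0$ when $\rho=0$. □

**Rescaling.** Both estimates below are proved along sequences $\xi\to0$, and we omit the index. If $\rho>0$ along the sequence, we may extract a subsequence such that $\rho^{-1}\cdot(b_\tau/\gamma_\tau)\to\hat b_\tau$. Then
$$\Gamma/\rho^{2q+1}\to\sum_{\mathcal T_b}\alpha_\tau\gamma_\tau^2\Psi(\hat b_\tau). \tag{16}$$
Near $s_\tau$ we write $r=\rho\sigma$ and $k=\gamma_\tau\rho^{2q}K_\tau(\sigma)$. If $q$ is odd, (12) and Lemma 2.1 give
$$x_\xi/(\gamma_\tau\rho^{2q})\to X_{\hat b_\tau}(\sigma)\quad\text{locally uniformly in }\sigma. \tag{17}$$

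Let $W$ be the union of the intervals $|t-s_\tau|<R\rho$, $\tau\in\mathcal T_b$. Let $E_b^R$ denote $E_b$ with its integrals restricted to $(-R,R)$. If the $K_\tau$ are bounded in $H^q(-R,R)$, a change of variable and (14) give
$$\frac12\int_W\alpha(k^{(q)})^2+\int_{W\cap B_\xi}\eta_\xi k+\mathcal D=\rho^{2q+1}\Big(\sum_{\mathcal T_b}\alpha_\tau\gamma_\tau^2E^R_{\hat b_\tau}(K_\tau)+o(1)\Big). \tag{18}$$

## 4 Necessary Conditions

All our necessary conditions come from the following construction of competitors.

**Theorem 4.1.** *For every $\delta>0$ there is a constant $C$ with the following property. For each sufficiently small $\xi\in\Xi$ there is a feasible $x$ with $\xi(x)=\xi$, $\|x-\bar x\|_{q,\infty}\le C|\xi|$ and*
$$F(x)-F(\bar x)\le\Phi(\xi)+\Gamma(\xi)+\delta\rho(\xi)^{2q+1}.$$
*In particular, if $\bar u$ is a local solution, then $\Phi+\Gamma\ge-o(\rho^{2q+1})$ as $\xi\to0$ in $\Xi$.*

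*Proof.* For small $\xi\in\Xi$, the function $x_\xi$ is nonnegative on each $V_\tau$, by convexity. By uniform convergence it can therefore be negative only on the intervals $0<r<r_0$ next to entry and exit times. If $\rho=0$, it is nonnegative there too by (12), and we take $x=x_\xi$.

Arguing by contradiction, it now suffices to construct $x$ along a subsequence of any sequence $\xi\to0$ with $\rho>0$. Extract the limits $\hat b_\tau$. Choose fixed functions $K_\tau$ as in Lemma 3.3(ii) such that
$$\sum\alpha_\tau\gamma_\tau^2\big(E_{\hat b_\tau}(K_\tau)-\Psi(\hat b_\tau)\big)<\delta/2.$$
Let $k=\gamma_\tau\rho^{2q}K_\tau(r/\rho)$ near each entry or exit time, let $k=0$ elsewhere, and put $x=x_\xi+k$. Then $\xi(x)=\xi$, $\|k\|_{q,\infty}=O(\rho^q)=O(|\xi|)$, and $x\ge0$ on $B_\xi$. It remains to check feasibility for $0<r<r_0$.

1) ($q$ odd). Take $R$ so large that $(-R,R)$ contains the support of $K_\tau$ and that, by (12), $x_\xi>0$ for $R\rho\le r\le r_0$. On $0\le\sigma\le R$, (17) shows that $x/(\gamma_\tau\rho^{2q})$ converges uniformly to $K_\tau+X_{\hat b_\tau}$, which is positive.

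2) ($q$ even). By (12),
$$x/\rho^{2q}\ge\gamma_\tau K_\tau(\sigma)-C(\sigma^q+\sigma^{2q-3})+c\,\sigma^{2q-1}/\rho .$$
Since $K_\tau''(0)>0$ and $q\ge4$, the first term dominates the second on a fixed interval $[0,\sigma_0]$. For $\sigma\ge\sigma_0$, the last term dominates the other two when $\rho$ is small.

Thus $x$ is feasible and (13) applies. The last two sums in $\mathcal L$ vanish. Since $k/\rho^{q+1/2}\rightharpoonup0$, we have $\Omega(k)=\int\alpha(k^{(q)})^2+o(\rho^{2q+1})$. The conclusion follows from (18), with $R$ large, and (16). □

## 5 Sufficient Conditions

The next theorem is the matching lower estimate.

**Theorem 5.1.** *For every $\delta>0$ there is $c>0$ such that every feasible $x$ close enough to $\bar x$ satisfies, with $\xi=\xi(x)$,*
$$F(x)-F(\bar x)\ge\Phi(\xi)+\Gamma(\xi)-\delta\rho(\xi)^{2q+1}+c\|x-x_\xi\|^2.$$

We prove it after two lemmas, keeping the notation of Lemma 3.4. We also use the following inequality, valid on an interval $A$ of length $l$ for $j<q$:
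$$\sup_A|k^{(j)}|\le C\Big(l^{-j-1}\int_A|k|+l^{q-j-1/2}\|k^{(q)}\|_{L^2(A)}\Big). \tag{19}$$
It follows by scaling from the case $l=1$.

**Lemma 5.2.** *Let $x\to\bar x$ be feasible and let $\varepsilon\downarrow0$, with $\|k\|^2+\mathcal L=O(\varepsilon^2)$. Then every weak limit of $k/\varepsilon$ belongs to $\mathcal C_0$.*

*Proof.* Weak convergence in $\mathcal H$ implies uniform convergence. We have $k(t_i)=0$. Since the terms of $\mathcal L$ are nonnegative, $\int_{B_\xi}|k|$ and all the $m_\tau$ are $O(\varepsilon^2)$. By (15), $k(s_\tau)=O(\varepsilon^2)$ at touch times. □

**Lemma 5.3.** *For feasible $x$ close to $\bar x$,*
$$F(x)-F(x_\xi)\ge c(\|k\|^2+\mathcal L)-C\rho^{2q+1}. \tag{20}$$

*Proof.* We first show that $\Omega(k)+\mathcal L\ge c\|k\|^2$. Otherwise there is a sequence $x\to\bar x$ with $k\ne0$ and $\Omega(k)+\mathcal L\le o(\|k\|^2)$. Then $\mathcal L=O(\|k\|^2)$, and by Lemma 5.2 we may assume that $k/\|k\|\rightharpoonup h\in\mathcal C_0$. Lower semicontinuity gives $\Omega(h)\le0$, so $h=0$ by (9). This contradicts (8).

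Next, by (14), the coefficient of $\partial_r^jk(0)$ in $\mathcal D$ is $O(\rho^{j+1})$. Apply (19) on the interval $-R\rho\le r\le0$, which lies in $B_\xi$. For $R\ge1$ this gives
$$|\mathcal D|\le CR^{-1}\mathcal L+C_R\,\rho^{q+1/2}\|k\|.$$
Fix $R$ with $C/R\le1/4$, insert both bounds in (13), and use Young's inequality. □

*Proof of Theorem 5.1.* Set $\Delta=F(x)-F(x_\xi)$. It suffices to prove that, for every $\delta>0$,
$$\Delta\ge\Gamma-\delta\rho^{2q+1}\quad\text{for feasible }x\text{ close to }\bar x. \tag{21}$$
Indeed, since $|\Gamma|\le C\rho^{2q+1}$, a convex combination of (21) and (20), with a small weight on (20), gives the theorem.

If $\rho=0$, then (21) follows from (20). Suppose that (21) fails along a sequence $x\to\bar x$ with $\rho>0$, and put $\varepsilon=\rho^{q+1/2}$. By (20), $\|k\|^2+\mathcal L=O(\varepsilon^2)$. After extraction, $k/\varepsilon\rightharpoonup h\in\mathcal C_0$ and the limits $\hat b_\tau$ exist.

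1) (Away from the junctions). Fix $R$. The measure of $W$ tends to zero, so $\mathbf 1_{[0,T]\setminus W}\,k^{(q)}/\varepsilon\rightharpoonup h^{(q)}$ in $L^2$. Therefore
$$\liminf\ \varepsilon^{-2}\Big(\Omega(k)-\int_W\alpha(k^{(q)})^2\Big)\ge\Omega(h)\ge0. \tag{22}$$

2) (At the junctions). For each $R$, the integrals $\int_{-R}^R(K_\tau^{(q)})^2$ and $\int_{-R}^0K_\tau$ are eventually bounded by a constant independent of $R$. Also $K_\tau\ge0$ on $[-R,0]$. By (19), a subsequence of $K_\tau$ converges to some $\hat K_\tau$, weakly in $H^q_{loc}$ and strongly in $C^{q-1}_{loc}$. The limit is nonnegative on $\mathbb R_-$, and its two integrals are finite.

We claim that $\hat K_\tau$ is admissible for $\hat b_\tau$. If $q$ is odd, this follows from $x\ge0$ and (17).

Let $q$ be even. The bound $\nu_\tau(\xi)k(s_\tau)\le\mathcal L$ gives $K_\tau(0)=O(\rho)$. Hence $\hat K_\tau(0)=0$, and so $\hat K_\tau'(0)\le0$. Feasibility and (12) give
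$$K_\tau(\sigma)\ge-C(\sigma^q+\sigma^{2q-1}/\rho),\qquad0\le\sigma\le1.$$
Taking $\sigma=\rho^{1/2}$ and dividing by $\sigma$, we obtain $\hat K_\tau'(0)\ge0$ in the limit. This proves the claim.

3) (Conclusion). In (13), discard the nonnegative part of $\mathcal L$ that does not appear in (18). By (22), (18) and lower semicontinuity,
$$\liminf\ \Delta/\rho^{2q+1}\ge\sum\alpha_\tau\gamma_\tau^2E^R_{\hat b_\tau}(\hat K_\tau).$$
As $R\to\infty$, the right-hand side tends to a limit that is at least $\sum\alpha_\tau\gamma_\tau^2\Psi(\hat b_\tau)$. In view of (16), this contradicts the failure of (21). □

## 6 No-gap Conditions

### 6.1 Conditions of Arbitrary Order

For $\kappa\ge2$, set
$$\Theta_\kappa:=\liminf_{\xi\to0,\ \xi\in\Xi\setminus\{0\}}\ \frac{\Phi(\xi)+\Gamma(\xi)}{|\xi|^\kappa+\rho(\xi)^{2q+1}},$$
with $\Theta_\kappa=+\infty$ if $\Xi=\{0\}$. The main result of the paper is the following.

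**Theorem 6.1.** *Assume (A0)–(A6), and let $\kappa\ge2$.*

*(i) If $\bar u$ is a local solution, then $\Theta_\kappa\ge0$. If $\Theta_\kappa>0$, then $\bar u$ has growth of order $\kappa$.*

*(ii) If $\rho^{2q+1}=O(|\xi|^\kappa)$ on $\Xi$, then growth of order $\kappa$ is equivalent to $\Theta_\kappa>0$. This is always the case for $\kappa\le2+1/q$.*

*(iii) Let $q\le2$, or suppose that there is no boundary arc. Then $\bar u$ is a local solution iff $\Phi\ge0$ near $0$ in $\Xi$, and it has growth of order $\kappa$ iff $\Phi(\xi)\ge c|\xi|^\kappa$ there for some $c>0$. If moreover the data are analytic, every strict local solution has growth of some order.*

*Proof.* (i) The first assertion follows from Theorem 4.1. If $\Theta_\kappa>0$, Theorem 5.1 with $\delta$ small gives
$$F(x)-F(\bar x)\ge c(|\xi|^\kappa+\|x-x_\xi\|^2).$$
By (10), $\|u-\bar u\|_2\le C(|\xi|+\|x-x_\xi\|)$, and (1) follows.

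(ii) Apply (1) to the competitor of Theorem 4.1. Since $|\xi|\le C\|u-\bar u\|_2$, we get $\Phi+\Gamma+\delta\rho^{2q+1}\ge c|\xi|^\kappa$ for small $\xi\in\Xi$, with $c$ independent of $\delta$. Taking $\delta$ small gives $\Theta_\kappa>0$. The last assertion follows from $\rho=O(|\xi|^{1/q})$.

(iii) Here $\Gamma=\rho=0$, so the equivalences follow from Theorems 4.1 and 5.1 and from (ii). At a strict local solution, $\Phi>0$ near $0$ in $\Xi\setminus\{0\}$. Since $\Phi$ is analytic, the Łojasiewicz inequality [2, Theorem 6.4] gives $\Phi(\xi)\ge c|\xi|^\kappa$ there, for some $\kappa$. □

**Remark 6.1.** By Lemma 3.2, $\Theta_2=\frac12\min\{\Omega(h_\xi):\xi\in\Xi,\ |\xi|=1\}$. For $\kappa=2$, Theorem 6.1 thus says that $\Omega\ge0$ on $\mathcal C$ is necessary for local optimality and that (7) characterizes quadratic growth. These are the conclusions of [5].

### 6.2 Conditions of Order $2+1/q$ and Four

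Let $q\ge3$. For a null direction $h$ and $\tau\in\mathcal T_b$, set $j_\tau(h)=\partial_r^qh(0^+)$. Up to its sign, this number is $g_u^{(q)}$ times the jump at $\tau$ of the corresponding control variation $v$. Define
$$\Gamma_0(h)=\sum_{\tau\in\mathcal T_b}\alpha_\tau\gamma_\tau^{-1/q}\Big(c_q^+\,j_\tau(h)_+^{2+1/q}+c_q^-\,j_\tau(h)_-^{2+1/q}\Big),$$
where $j_\pm=\max(\pm j,0)$. The same formula defines $\Gamma_0(h_\xi)$ for every $\xi$.

**Theorem 6.2.** *Assume (A0)–(A6), $q\ge3$ and $\Omega\ge0$ on $\mathcal C$. If $\bar u$ is a local solution, then $\Gamma_0\ge0$ on $\mathcal N$. Growth of order $2+1/q$ holds iff $\Gamma_0>0$ on $\mathcal N\setminus\{0\}$.*

*Proof.* Put $\lambda=|\xi|^{1/q}$. By (11), $\lambda^{-1}\cdot b_\tau(\xi)=|\xi|^{-1}j_\tau(h_\xi)e_0+o(1)$. Lemmas 3.2 and 3.3(i) then give
$$\Phi(\xi)+\Gamma(\xi)=\tfrac12\Omega(h_\xi)+\Gamma_0(h_\xi)+o(|\xi|^{2+1/q}).$$
The unit sphere of $\Xi$ is compact. Hence the lower limit of $(\Phi+\Gamma)/|\xi|^{2+1/q}$ is the minimum of $\Gamma_0(h_\xi)$ over the unit vectors $\xi\in\Xi$ with $h_\xi\in\mathcal N$, and is $+\infty$ if there are none. We conclude by Theorem 6.1. □

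Suppose now that all touch points are essential and that $\Omega\ge0$ on $\mathcal C$. Then $\mathcal C$ is a subspace and $\mathcal N$ is the kernel of $\Omega$ on it. By (8), $\mathcal N$ has finite dimension.

Evaluations outside $I$ separate the elements of $\mathcal N$. We can therefore take $m=\dim\mathcal N$ and choose the $t_i$ so that $h\mapsto(h(t_i))_i$ is a bijection from $\mathcal N$ onto $\mathbb R^m$. With this *minimal choice*, (9) holds, $\xi\mapsto h_\xi$ is the inverse bijection, and $\Phi=O(|\xi|^3)$.

We introduce the following condition, considered void when $q\le2$:

**(J)** $\partial_r^{q+i}h(0^+)=0$ for all $h\in\mathcal N$, at all entry and exit points, and for all $0\le i<q/2$.

**Theorem 6.3.** *Assume (A0)–(A6), and suppose that all touch points are essential.*

*(i) The control $\bar u$ has growth of some order $\kappa<4$ iff (7) holds.*

*Suppose further that $\Omega\ge0$ on $\mathcal C$, and make the minimal choice of the $t_i$.*

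*(ii) If $\bar u$ is a local solution, then (J) holds, $D^3\Phi(0)=0$, and $D^4\Phi(0)\xi^4\ge0$ for all $\xi$.*

*(iii) Growth of order four holds iff (J) holds, $D^3\Phi(0)=0$, and $D^4\Phi(0)\xi^4>0$ for all $\xi\ne0$.*

*Proof.* We first show that (J) holds at a local solution. Otherwise, let $i<q/2$ be the smallest index for which it fails, say for $h_\xi$. Note that $i<\mu$. The numbers $d_\tau=\partial_r^{q+i}h_\xi(0^+)$, $\tau\in\mathcal T_b$, are not all zero.

Put $\varepsilon=\lambda^{q-i}$ and let $\lambda\downarrow0$. Since $2(q-i)\ge q+1$, (11) gives $b_{\tau,l}(\pm\varepsilon\xi)=O(\varepsilon^2)=o(\lambda^{q-l})$ for $l<i$. For $l>i$ we have $b_{\tau,l}(\pm\varepsilon\xi)=O(\varepsilon)=o(\lambda^{q-l})$. Hence
$$\lambda^{-1}\cdot b_\tau(\pm\varepsilon\xi)\to\pm d_\tau e_i,\qquad\rho(\pm\varepsilon\xi)=O(\lambda).$$
By Lemma 3.3(i) and (iii), $\Gamma(\varepsilon\xi)+\Gamma(-\varepsilon\xi)\le-c\lambda^{2q+1}$ for small $\lambda$. On the other hand,
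$$\Phi(\varepsilon\xi)+\Phi(-\varepsilon\xi)=O(\varepsilon^4)=O(\lambda^{2q+2}).$$
Adding the necessary conditions of Theorem 4.1 at $\varepsilon\xi$ and $-\varepsilon\xi$ gives a contradiction.

Now assume (J). By (11), $b_{\tau,i}=O(|\xi|^2)$ for $i<q/2$, while $b_{\tau,i}=O(|\xi|)$ for $i\ge q/2$. Hence $\rho=O(|\xi|^{2/q})$, so that $\Gamma$ and $\rho^{2q+1}$ are $o(|\xi|^4)$. Assertions (ii) and (iii) follow from Theorem 6.1 and Taylor's formula for $\Phi$ on $\Xi=\mathbb R^m$.

For (i), condition (7) implies quadratic growth by Remark 6.1. Conversely, assume growth of order $\kappa<4$. Then $\Omega\ge0$ on $\mathcal C$, and (ii) applies. The competitors of Theorem 4.1 thus satisfy $c|\xi|^\kappa\le F(x)-F(\bar x)\le C|\xi|^4$. This forces $m=0$, which is (7). □

**Remark 6.2.** Let $q\ge3$ in Theorem 6.3. The case $i=0$ of (J) says that the control variation of every null direction is continuous at entry and exit points. If no nonzero null direction has this property, then local optimality itself is equivalent to (7).

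**Remark 6.3.** The necessary conditions remain true if (A6) is weakened to $B\subset\operatorname{supp}\eta$, as in [5], provided that any vanishing $\gamma_\tau$ is replaced by $1$. By (A5), $\gamma_\tau$ can vanish only when $q$ is even. Indeed, the proof of Theorem 4.1 uses only the upper bound $\eta_\xi\le\alpha_\tau\gamma_\tau+o(1)$ on the part of $W$ in $B_\xi$, where $k\ge0$. So, under the assumptions of [5], with smooth data and only essential touch points, (7) is necessary for growth of any order less than four.

### 6.3 Examples

Let $T=3$, $\dddot x=u$ and $g=-x$. Take the initial data of
$$\bar x(t)=\big((1-t)_+^6+(t-2)_+^6\big)/720,$$
and set
$$J_0(u)=\int_0^3\big(\tfrac12u^2+x\big)dt-x(3)+\tfrac12\dot x(3)-\tfrac16\ddot x(3).$$
Integration by parts gives $J_0(u)-J_0(\bar u)=\frac12\|u-\bar u\|_2^2+\int_1^2x\,dt$. Assumptions (A0)–(A6) hold with $q=3$, $B=[1,2]$ and $\alpha=\eta_0=1$.

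Fix $\psi\in C_c^\infty(0,1)$ with $\|\dddot\psi\|_2=1$, and set
$$w_1=\int_0^3\dddot\psi\,(u-\bar u)\,dt,\qquad w_2=\ddot x(3)-\ddot{\bar x}(3).$$
After adding two state variables, $w_1$ and $w_2$ are smooth functions of the final state. The three costs below have the same multiplier as $J_0$ and satisfy the same assumptions.

**Example 6.1** (A linear-quadratic problem). Let $J=J_0-\frac12w_2^2$. Then $\Omega\ge0$ on $\mathcal C$, and $\mathcal N$ is spanned by $(t-2)_+^3$. The cost is constant along this direction, and all its derivatives of order three or more vanish. Since (J) fails, $\bar u$ is not a local solution.

**Example 6.2** (The bound four is sharp). Let $J=J_0-\frac12w_1^2+w_1^4$. For feasible $u$,
$$J(u)-J(\bar u)\ge\tfrac12\|u-\bar u-w_1\dddot\psi\|_2^2+w_1^4 .$$
So quartic growth holds, although $\mathcal N=\mathbb R\psi$.

**Example 6.3** (A fractional order of growth). Let $J=J_0-\frac12w_1^2+\frac12w_1^4+\theta w_1^2w_2$, with $\theta=\pm1$. Again $\mathcal N=\mathbb R\psi$. Choose $t_1$ with $\psi(t_1)\ne0$. For $\xi=w\psi(t_1)$ we have
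$$x_\xi=\bar x+w\psi-\theta w^2(t-2)_+^3/6 .$$
Indeed, this function satisfies $\Lambda_{x_\xi}=\Lambda_{\bar x}+\theta w^2\mathbf 1_{[0,2]}$, so (a)–(c) hold with unchanged junction times.

A direct computation gives $\Phi\equiv0$ for both signs of $\theta$. We have $b_\tau=0$ at the entry point and $b_\tau=-\theta w^2e_0$ at the exit point, so $\rho^7=|w|^{14/3}$.

- If $\theta=-1$, then $\Gamma=c_3^+|w|^{14/3}<0$ for $w\ne0$, and $\bar u$ is not a local solution.
- If $\theta=1$, then $\Gamma=c_3^-|w|^{14/3}>0$ for $w\ne0$. By Theorem 6.1, $\bar u$ has growth of order $14/3$ and of no smaller order.

## 7 Conclusion

Under (A0)–(A6), the second-order theory of [5] is the first member of a family of no-gap conditions of arbitrary order. The reduced problem is smooth if $q\le2$ or if there is no boundary arc, and it then decides local optimality completely. Otherwise it contains a junction term of fractional order, which can decide optimality by itself.

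For $q\ge3$ with boundary arcs, we have not settled the case where $\Theta_\kappa=0$ for all large $\kappa$. Nor have we determined the sign of $c_q^-$ for odd $q\ge5$; the theorems above do not depend on it. Tangential touch points and several constraints remain to be studied.

## A Appendix

*Proof of Lemma 3.3.* 1) (Approximation). Admissible functions exist: take a large bump if $q$ is odd, and $0$ if $q$ is even. Let $K$ be admissible. Since $K^{(q)}\in L^2$, we have $K^{(j)}(r)=o(|r|^{q-j-1/2})$ at infinity for $j<q$.

Let $\chi\in C_c^\infty$ satisfy $0\le\chi\le1$ and $\chi=1$ near $0$. By Leibniz's rule, $E_b(\chi(\cdot/R)K)\to E_b(K)$ as $R\to\infty$. The truncated function is admissible for large $R$, because $X_b>0$ near $+\infty$ when $q$ is odd. We may thus assume that $K$ is supported in $[-R,R]$, and that $X_b>0$ on $[R,\infty)$ if $q$ is odd.

Let $K_\varepsilon$ be a mollification of $K$, and let $\zeta\in C_c^\infty$ be nonnegative and equal to $1$ on $[-R-1,R+1]$. If $q$ is odd, use
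$$K_\varepsilon+(\varepsilon+\|K_\varepsilon-K\|_\infty)\,\zeta\ \ge\ K+\varepsilon\zeta.$$
If $q$ is even, use
$$K_\varepsilon+\big((\varepsilon+\|K_\varepsilon''-K''\|_\infty)r^2-K_\varepsilon(0)-K_\varepsilon'(0)r\big)\zeta\ \ge\ K+\varepsilon r^2\zeta,$$
where the inequality follows from Taylor's formula. These functions satisfy the requirements of (ii) and converge to $K$ in $H^q$. This proves (ii).

2) (Continuity). The functions in (ii) remain admissible under small changes of $b$, so $\Psi$ is upper semicontinuous. For bounded $b$, (19) on a long interval $[-l,0]$ gives
$$E_b(K)\ge\frac14\int_{\mathbb R}(K^{(q)})^2+\frac12\int_{-\infty}^0K-C.$$
So $\Psi$ is finite. If $b_n\to b$, near minimizers of $E_{b_n}$ are bounded in $H^q_{loc}$, and their weak limits are admissible for $b$. This gives lower semicontinuity. Homogeneity follows by replacing $K$ with $\lambda^{2q}K(\cdot/\lambda)$, and (i) is proved.

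3) (Signs, $q$ even). Since $0$ is admissible, $\Psi\le0$. Let $j=q-1-i\ge2$, and take $\chi$ as above with support in $[-1,1]$. Put $K=\chi r^2$ if $j=2$, and $K=\chi\,(r^2\pm r^j)$ if $j\ge3$.

The last term of $E_b(K)$ is then negative for one of the vectors $b=\pm e_i$. If $j\ge3$, it is negative for each of them, with a suitable sign in $K$. For such $b$,
$$E_b\big(\varepsilon K(\cdot/\lambda)\big)\le C\varepsilon^2\lambda^{1-2q}+C\varepsilon\lambda-c\,\varepsilon\lambda^{-j}.$$
This is negative if we choose $\lambda$ small and then $\varepsilon$ small. As $j=q-1\ge3$ for $i=0$, (iii) follows for even $q$.

4) (Signs, $q$ odd). Let $P(r)=r^q/q!+\sum_{i<\mu}b_ir^i/i!$, so that $X_b^{(q)}=P\mathbf 1_{r>0}$. If $K$ vanishes near $-\infty$, integration by parts gives
$$E_b(K)=\frac12\int_{\mathbb R}(K^{(q)})^2-\int_{-\infty}^0PK^{(q)}. \tag{23}$$
Take $K$ vanishing near $-\infty$ with $K^{(q)}=P_+-P\mathbf 1_{r>0}$, a function with compact support. Then $(K+X_b)^{(q)}=P_+\ge0$, so $K$ is admissible. By (23),
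$$\Psi(b)\le E_b(K)=\frac12\int_0^\infty P_-^2-\frac12\int_{-\infty}^0P_+^2=:\Psi_0(b).$$

The inequality is strict if $b\ne0$. Indeed, if $K$ were optimal, varying it by nonnegative test functions $\zeta$ would give $\int P_-\,\zeta^{(q)}\ge0$. The $q$-th derivative of $P_-$ would then be a measure, so $P_-\in C^{q-2}$. A zero at which $P$ changes sign would thus have odd multiplicity at least $q-1$, hence multiplicity $q$. Since $P$ has no term of degree $q-1$, this forces $b=0$.

Replacing $P(r)$ by $-P(-r)$ changes the sign of $\Psi_0$, and changes $b_i$ into $(-1)^{i+1}b_i$. Hence $\Psi_0(e_i)+\Psi_0(-e_i)=0$ for even $i$, and $\Psi_0(\pm e_i)=0$ for odd $i$. In both cases $\Psi(e_i)+\Psi(-e_i)<0$. Moreover $c_q^+<\Psi_0(e_0)<0$.

5) (The constant $c_3^-$). Take $q=3$ and $b=-\frac56e_0$, so that $6P=r^3-5$. Define $M$ by $M=-P$ for $r\le-1$, by $6M=\frac38(3-r)^2$ on $[-1,3]$, and by $M=0$ for $r\ge3$. Then $M$ is $C^1$ and $M''$ is nonincreasing.

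For admissible $K\in C_c^\infty$, three integrations by parts therefore give $\int M\,(K+X_b)'''\ge0$. Subtracting this integral from (23) and completing the square, we get
$$E_b(K)\ge-\frac12\int_{\mathbb R}(M+P\mathbf 1_{r<0})^2-\int_0^\infty MP.$$
On $[-1,0]$ we have $6(M+P)=(r+1)^2(r-\frac{13}8)$. Hence
$$72E_b(K)\ge-\int_{-1}^0(r+1)^4\big(r-\tfrac{13}8\big)^2-\frac9{64}\int_0^3(3-r)^4+\frac34\int_0^3(3-r)^2(5-r^3).$$
The right-hand side exceeds $-0.65-6.84+24.63>17$. By (ii) and homogeneity, $c_3^->0$. □
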